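\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dw}{d_{\mathrm w}}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{A Short Proof of a Corrected Regret Bound for Online Robust\\
Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online distributionally robust reinforcement learning, data come from one
transition kernel and policies are judged under the worst nearby kernel. Ghosh,
Atia and Wang state a regret bound $\tilde O(HB\sqrt{dK}+\eps)$ for this problem.
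Here $H$ is the horizon, $K$ the number of episodes, $d$ a robust Bellman--Eluder
dimension, $B$ a bound on the dual loss and $\eps$ the error of the dual class.
That theorem cannot be proved as stated: on a three-state problem satisfying its
hypotheses with $\eps=0$, every algorithm violates it.

We give a short proof of a corrected bound,
$\tilde O(HB\sqrt{C\dw K}+C\dw HK\eps)$, for their algorithm with a modified
confidence test. The dimension $\dw$ is taken along worst-case roll-ins, and $C$
compares worst-case with nominal visitation. The factor $\sqrt C$ and the factor $K$
in front of $\eps$ are unavoidable, and $C=1$ for total variation with failure states.
The proof consists of one concentration estimate and one bin-packing argument.
\end{abstract}

\section{Introduction}

A policy trained in one environment is often deployed in a slightly different one.
Distributionally robust reinforcement learning (DR-RL) guards against this by
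optimizing the worst return over a ball of transition kernels \cite{Iyengar}. An online
learner, however, samples only from the center of the ball. When the state space is
large, it must also generalize through a function class.

Ghosh, Atia and Wang \cite{GAW} address both issues with RFL-$\phi$, an optimistic
algorithm that fits values from a class $\F$ and dual variables from a class $\G$.
Their main result, \cite[Theorem 1]{GAW}, asserts that under
Assumptions~\ref{a:comp}--\ref{a:bdd} below, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\Reg(K)\le\tilde O\big(HB\sqrt{dK}+\eps\big).
\end{equation}
Their argument passes through variational analysis, a generalization bound for the dual
fit, two martingale estimates and two eluder lemmas. This suggests a question:
\begin{quote}
\emph{How much of \eqref{eq:claim} is true, and how little is needed to prove it?}
\end{quote}
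Our answer has three parts.

\paragraph{The stated bound is false.}
Theorem~\ref{t:lower} gives two independent counterexamples, each valid against every
algorithm. We therefore prove a corrected statement in place of \eqref{eq:claim}.
Section~\ref{s:compare} lists the differences.

\paragraph{A corrected bound with the same leading rate.}
Theorem~\ref{t:upper} keeps the dependence of the leading term on $H$, $B$, $K$ and the
dimension. It holds for every $\phi$-divergence and needs no curvature of the dual
objective.

\paragraph{A two-lemma proof.}
By weak duality, an inexact dual variable can only underestimate the robust backup.
Maximizing over the dual class therefore estimates any \emph{nonnegatively weighted}
sum of backups. We use the positive and negative parts of the Bellman residual as
weights. A single estimate then gives both optimism and small in-sample error, and the
dual fit needs no analysis of its own.

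\section{Related Work}

\textbf{Hardness of Online DR-RL.}
Lu et al.\ \cite{Lu} showed that states important to the adversary can be invisible in
nominal data. He et al.\ \cite{He} introduced the supremal visitation ratio, of which our
$C$ is a variant. They proved tabular upper and lower bounds that scale with its square
root, gave exponentially hard instances, and found the domination property behind
Corollary~\ref{c:tv}. Our first counterexample uses their mechanism; what we add is an
instance that meets the hypotheses of \cite{GAW}. Our second uses a birthday argument
of the kind found in \cite{Foster}.

\textbf{DR-RL with Function Approximation.}
Fitting the dual variable as a function is due to Panaganti et al.\ \cite{Pan}. The
framework and the algorithmic template we use come from \cite{GAW}. To our recollection,
an earlier version of that paper also used a visitation ratio, called robust
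coverability. Its multi-agent sequel \cite{GAW2} places the passage from nominal to
worst-case dynamics inside a decoupling coefficient. The closest statement to ours is
that of Zhou and Wei \cite{ZW} for zero-sum games. They distinguish the two occupancies
and have a term $HK\eps$. Their general theorem assumes coverage by past data, and it
takes optimism and the residual and operator-learning bounds as hypotheses. Here
optimism and the error bounds are proved.

\textbf{Non-Robust Tools.}
Optimism over a global confidence set, analyzed through the Bellman--Eluder dimension,
is the GOLF method of Jin, Liu and Miryoosefi \cite{JLM}. The view of excess squared
loss as a test-function statistic comes from \cite{Antos,Dai}. Our concentration step is
the usual proof of a Freedman-type inequality \cite{Freedman}, and the function $\psi$
below is Huber's loss \cite{Huber}. Lemma~\ref{l:pack} is a one-pass form of the
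partition argument of Russo and Van Roy \cite{RVR}.

\section{Preliminaries and Problem Formulation}

\subsection{Robust Markov Decision Processes}
The state and action spaces are finite, and $x=(s,a)$ denotes a state--action pair.
Episodes start at $s_1$ and last $H$ steps, with rewards $r_h(x)\in[0,1]$ and nominal
kernel $P^\star$. For $\sigma>0$ and a lower semicontinuous convex $\phi$ with
$\phi(1)=0$, the uncertainty set is
\[
\mathcal U_h(x)=\{P\ll P_h^\star(\cdot|x):\ D_\phi(P,P_h^\star(\cdot|x))\le\sigma\}.
\]
The robust values of a Markov policy $\pi$ satisfy $V_{H+1}^\pi=0$ and \cite{Iyengar}
\begin{equation}\label{eq:bellman}
Q_h^\pi(x)=r_h(x)+\min_{P\in\mathcal U_h(x)}\E_P[V_{h+1}^\pi],\qquad
V_h^\pi(s)=\E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a).
\end{equation}
The optimal values $Q^\star,V^\star$ satisfy the same recursion with a maximum over $a$.
For each $\pi$, fix any kernel $P^\pi$ attaining the minima in \eqref{eq:bellman}. Let
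$\mu_h^\pi$ and $q_h^\pi$ be the laws of $(s_h,a_h)$ when $\pi$ is run under $P^\star$
and under $P^\pi$, respectively.

\subsection{Online Objective}
In episode $k$ the learner runs a Markov policy $\pi^k$ under $P^\star$ and observes the
pairs $x_h^k=(s_h^k,a_h^k)$ and their rewards. Its regret is
$\Reg(K)=\sum_{k\le K}[V_1^\star(s_1)-V_1^{\pi^k}(s_1)]$.

\section{Robust Bellman Operator with Function Approximation}\label{s:fa}

\paragraph{Function approximation.}
Let $\F=\F_1\times\dots\times\F_H$ be a finite class of $[0,H]$-valued functions of $x$,
and put $f_{H+1}=0$. For $f\in\F$, let $\pi^f$ be its greedy policy, and define
\[
V_h^f(s)=\max_a f_h(s,a),\qquad
\T_hf_{h+1}(x)=r_h(x)+\min_{P\in\mathcal U_h(x)}\E_P[V_{h+1}^f],\qquad
\xi_h^f=f_h-\T_hf_{h+1}.
\]
\begin{assu}[Completeness]\label{a:comp}
$\T_hf_{h+1}\in\F_h$ for all $f\in\F$ and $h\le H$.
\end{assu}
Backward induction gives $Q^\star\in\F$.

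\paragraph{Dual representation.}
Let $\phi^*(u)=\sup_{t\ge0}(ut-\phi(t))$ and
$l(v;\eta,\nu)=\eta\sigma-\nu+\eta\phi^*((\nu-v)/\eta)$. Duality for $\phi$-divergences
\cite{Shapiro} states that\footnote{The signs in the dual formulas of \cite{GAW} are not
consistent with one another. We use the standard ones, as in \cite{ZW}.}
\begin{equation}\label{eq:dual}
\min_{P\in\mathcal U_h(x)}\E_P[V]
=-\inf_{\eta>0,\ \nu\in\mathbb R}\E_{s'\sim P_h^\star(\cdot|x)}\,l(V(s');\eta,\nu).
\end{equation}
Let $\G$ be a finite class of maps from pairs $x$ to dual variables. At step $H$ there
is no continuation value, and we set $l=0$. By \eqref{eq:dual}, the error of each
$g\in\G$ is nonnegative:
\begin{equation}\label{eq:gap}
e_h^{f,g}(x):=\T_hf_{h+1}(x)-r_h(x)
+\E_{s'\sim P_h^\star(\cdot|x)}\,l\big(V_{h+1}^f(s');g(x)\big)\ \ge\ 0.
\end{equation}

\begin{assu}[Dual realizability]\label{a:dual}
$\min_{g\in\G}\E_{\mu_h^\pi}[e_h^{f,g}]\le\eps$ for all $h$, all $f\in\F$ and all Markov
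policies $\pi$.
\end{assu}
\begin{assu}[Boundedness]\label{a:bdd}
The components of each $g\in\G$ take values in a compact set
$\Theta\subset\mathbb R_+$, and $|l(V_{h+1}^f(s');\eta,\nu)|\le B$ for all $h,f,s'$ and
all $\eta,\nu\in\Theta$.
\end{assu}
These are Assumptions 1--3 of \cite{GAW}, where $\eps$ and $B$ are written
$\eps^{\mathrm{dual}}$ and $B_\phi(\sigma)$. We also take $B\ge1$ large enough to bound
the functions in $\F$. This replaces $B_\phi(\sigma)$ by at most
$\max\{B_\phi(\sigma),H\}$.

\paragraph{Total variation with failure states.}
In this variant,
$\mathcal U_h(x)=\{P:\frac12\|P-P_h^\star(\cdot|x)\|_1\le\sigma\}$ with $\sigma\le1$.
There is a nonempty set $\mathcal S_F$ of states, closed under $P^\star$, on which the
rewards and the functions in $\F$ vanish. For $[0,H]$-valued $V$ vanishing on
$\mathcal S_F$, \eqref{eq:dual} holds with a single dual variable $\nu\in[0,H]$ and
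$l(v;\nu)=\sigma\nu-\min\{v,\nu\}$ \cite{Pan,Lu}. Our proof uses $l$ only through
\eqref{eq:gap} and the assumptions, so it covers this variant with $B=H$.

\paragraph{Distribution families and robust BE dimension.}
\begin{defi}[{\cite[Definitions 2 and 3]{GAW}}]\label{d:de}
For a function class $\Xi$ and a family $\Pi$ of distributions,
$\dim(\Xi,\Pi,\alpha)$ is the greatest length of a sequence $\rho_1,\rho_2,\ldots$ in
$\Pi$ such that each $i$ has some $\xi\in\Xi$ with
\[
|\E_{\rho_i}\xi|>\alpha+\Big(\sum_{t<i}(\E_{\rho_t}\xi)^2\Big)^{1/2}.
\]
\end{defi}
With $\Xi_h=\{\xi_h^f:f\in\F\}$, set
\[
d=\max_h\dim\big(\Xi_h,\{\mu_h^{\pi^f}\}_{f\in\F},K^{-1/2}\big),\qquad
\dw=\max_h\dim\big(\Xi_h,\{q_h^{\pi^f}\}_{f\in\F},K^{-1/2}\big).
\]
The first is the dimension in \eqref{eq:claim}. No distribution can occur twice in
Definition~\ref{d:de}, so $d,\dw\le|\F|$. Finally, let $C\ge1$ satisfy
\begin{equation}\label{eq:C}
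q_h^{\pi^f}(x)\le C\mu_h^{\pi^f}(x)\quad
\text{for all $f$, $h$, and all $x$ at which some member of $\Xi_h$ is nonzero.}
\end{equation}

\section{Weighted Robust Fitted Learning Algorithm}\label{s:alg}

Fix $\delta\in(0,1]$ and set
\[
\iota=\log\frac{8KH|\F|^2|\G|}{\delta},\qquad \beta=100B^2\iota,\qquad
\lambda=\frac{\beta}{4K\eps}\quad(\lambda=\infty\text{ if }\eps=0).
\]
Write $z_\pm=\max\{\pm z,0\}$. The regression targets and the weights are
\[
Y_h^t(f,g)=r_h(x_h^t)-l\big(V_{h+1}^f(s_{h+1}^t);g(x_h^t)\big),\qquad
\mathcal W_h(f)=\big\{\min\{(f_h-u)_\pm,\lambda\}:u\in\F_h\big\},
\]
where both signs are included. For $w\in\mathcal W_h(f)$, define
\[
L_h^k(f,w)=2\,\Big|\sum_{t\le k}w(x_h^t)f_h(x_h^t)
-\max_{g\in\G}\sum_{t\le k}w(x_h^t)Y_h^t(f,g)\Big|-\sum_{t\le k}w(x_h^t)^2 .
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1 (Weighted RFL-$\phi$).} Set $\F^0=\F$. For $k=1,\dots,K$:
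\begin{enumerate}
\item Choose $f^k\in\F^{k-1}$ maximizing $V_1^f(s_1)$ (any $f^k\in\F$ if $\F^{k-1}$ is
empty), and run $\pi^k=\pi^{f^k}$.
\item Set $\F^k=\{f\in\F:\ L_h^k(f,w)\le\beta\text{ for all $h$ and all }
w\in\mathcal W_h(f)\}$.
\end{enumerate}}}
\end{center}

\paragraph{Relation to RFL-$\phi$.}
For $w=f_h-u$ we have $2w(f_h-Y)-w^2=(f_h-Y)^2-(u-Y)^2$, which is the excess loss tested
in \cite{GAW}. We split $w$ by sign, clip it, and fit $g$ with the same weights. The
algorithm does not need to know $C$, $d$ or $\dw$.

\begin{rem}[Why the dual fit is weighted]
An unweighted fit can reject the true backup even when $\eps=0$. Take total variation
with $\sigma=\frac12$, zero reward and two pairs $x,x'$. The next value is a fair bit at
$x$ and equals $1$ at $x'$, so the backup is $(0,\frac12)$. Let
$\F_h=\{(0,\frac12),(0,0)\}$ and $\G=\{(\frac12,1),(0,0),(1,0)\}$; the first dual is
exact. Given $n$ samples at $x$ with centered sum $D$, and $m$ samples at $x'$, the
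three duals have $\sum_tY^t$ equal to $(D+m)/2$, $0$ and $D$. If $|D|>m$, an inexact
dual wins and the true backup has excess loss $m/4$. For $m=\lceil n^{1/3}\rceil$ this
happens with probability tending to one, and $m/4$ exceeds any polylogarithmic threshold.
\end{rem}

\section{Theoretical Guarantees}

\begin{thm}[Corrected regret bound]\label{t:upper}
Under Assumptions~\ref{a:comp}--\ref{a:bdd}, with probability at least $1-\delta$,
Algorithm 1 satisfies both
\begin{align}
\Reg(K)&\le H\Big(\sqrt K+60B\sqrt{C\dw K\iota}+36\,C\dw K\eps\,(1+\log K)\Big),
\label{eq:main}\\
\sum_{k,h}\big|\E_{\mu_h^{\pi^k}}\xi_h^{f^k}\big|
&\le H\Big(\sqrt K+60B\sqrt{dK\iota}+36\,dK\eps\,(1+\log K)\Big).\label{eq:nominal}
\end{align}
\end{thm}

The proof in \cite{GAW} begins by bounding the regret by the sum of nominal Bellman
errors. Inequality \eqref{eq:nominal} shows that this sum does have the leading term of
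\eqref{eq:claim}, with the original $d$ and without $C$. The regret itself does not.

\begin{thm}[Failure of \eqref{eq:claim}]\label{t:lower}
Fix any algorithm. In each case below there is an instance satisfying
Assumptions~\ref{a:comp}--\ref{a:bdd}, with $|\F|,|\G|,d,\dw,B\le4$, on which the stated
inequality holds with probability at least $1/4$.
\begin{enumerate}
\item[(a)] For $\chi^2$ with $\sigma=1$, any $H\ge3$ and $K=2^{H-3}$:
$\Reg(K)\ge K/4$. Here $\eps=0$ and $C=2K$.
\item[(b)] For total variation with failure states, $\sigma=\frac12$, $H=3$, any $K$ and
any $\eps\in(0,1]$: $\Reg(K)\ge K\eps/64$. Here $C=1$.
\end{enumerate}
\end{thm}

With $\delta=1/8$ and $\eps$ fixed, \eqref{eq:claim} would give regret
$\sqrt K\,\mathrm{polylog}\,K$ in both cases, so each refutes it. In (a) we have
$K/4=\sqrt{CK/32}$, so \eqref{eq:main} is tight there up to logarithms.

\begin{cor}[Total variation]\label{c:tv}
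For total variation with failure states, the kernels $P^\pi$ can be chosen so that
$C=1$. With this choice, \eqref{eq:main} reads
$\Reg(K)\le\tilde O\big(H^2\sqrt{(1+\dw)K}+\dw HK\eps\big)$.
\end{cor}

\begin{rem}[Tabular and linear classes]
Suppose each residual at step $h$ has the form $\theta^\top\kappa_h(x)$, where
$\kappa_h(x)\in\mathbb R^n$, $\|\kappa_h(x)\|\le1$ and $\|\theta\|\le R$. Along a
sequence as in Definition~\ref{d:de}, each vector $v_i=\E_{\rho_i}\kappa_h$ at least
doubles $\det((\alpha/R)^2I+\sum_{t<i}v_tv_t^\top)$, by Cauchy--Schwarz. The length $m$
thus satisfies $2^m\le(1+mR^2/(n\alpha^2))^n$, whatever the family $\Pi$. Hence $d$ and
$\dw$ are both $O(n\log(2+R\sqrt K))$. In the tabular case, $n$ is the number of
state--action pairs.
\end{rem}

\subsection{Comparison}\label{s:compare}

\paragraph{Statements.}
Theorem~\ref{t:upper} differs from \cite[Theorem 1]{GAW} in three ways.
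\begin{enumerate}
\item The regret bound involves $C$ and $\dw$. The value decomposition lemma of
\cite{GAW} telescopes under a worst-case kernel and then treats the expectations as
nominal ones. In Theorem~\ref{t:lower}(a), the wrong candidate is optimistic and loses
$\frac12$ per episode, yet its nominal Bellman errors sum to $2^{1-H}$.
\item The dual error accumulates over episodes. Step 4 of the proof in \cite{GAW} uses
$\eps/(KH)$ where its lemma supplies $\eps$.
\item The confidence test is weighted and takes $\eps$ as an input. Its threshold is of
order $B^2\iota$ instead of $B\iota$, with $B$ normalized as in Section~\ref{s:fa}.
\end{enumerate}

\paragraph{Proofs.}
Lemma~\ref{l:conf} replaces the Rockafellar--Wets interchange theorem, the Rademacher
bound for the dual fit, the operator approximation lemma and both martingale arguments
of \cite{GAW}. The regret is no longer split into two terms. Lemma~\ref{l:pack} replaces
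the counting lemma and the sorting argument built on it.

\section{Conclusion}
The nominal robust Bellman--Eluder dimension controls nominal Bellman error, but it does
not alone control robust regret. Once the change of measure is paid for, the intended
rate follows from two elementary lemmas. We have not determined whether $\dw$ can be
replaced by $d$ in \eqref{eq:main}, or whether the coefficient $C\dw H$ of $K\eps$ is
optimal.

\section{Appendix}

We use the Huber function
\[
\psi(z)=z^2\quad(|z|\le\lambda),\qquad \psi(z)=2\lambda|z|-\lambda^2\quad(|z|>\lambda).
\]
It is even and convex, and $\min\{z^2,\lambda z\}\le\psi(z)\le z^2$ for $z>0$. The map
$y\mapsto\psi(\sqrt y)$ is increasing, concave and zero at zero, hence subadditive.
Therefore
\begin{equation}\label{eq:sub}
a^2\le\sum_tz_t^2\quad\Longrightarrow\quad\psi(a)\le\sum_t\psi(z_t).
\end{equation}

\subsection{Proofs of the Main Results}

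\subsubsection{Proof of Theorem~\ref{t:upper}}
Work on the event of Lemma~\ref{l:conf}. Abbreviate $\xi_h^k=\xi_h^{f^k}$,
$\mu_h^k=\mu_h^{\pi^k}$ and $q_h^k=q_h^{\pi^k}$.

\paragraph{Step 1: Telescope under the worst-case kernel.}
Let $f\in\F$ and $\pi=\pi^f$. The law $P_h^\pi(\cdot|x)$ is feasible in the minimum
defining $\T_hf_{h+1}(x)$ and optimal in \eqref{eq:bellman}. Hence, at $x=(s,\pi_h(s))$,
\[
(V_h^f-V_h^\pi)(s)=f_h(x)-Q_h^\pi(x)
\le\xi_h^f(x)+\E_{P_h^\pi(\cdot|x)}\big[V_{h+1}^f-V_{h+1}^\pi\big].
\]
Iterating gives $(V_1^f-V_1^\pi)(s_1)\le\sum_h\E_{q_h^\pi}\xi_h^f$. By
Lemma~\ref{l:conf}(a), $V_1^\star(s_1)\le V_1^{f^k}(s_1)$. Thus
\[
\Reg(K)\le\sum_h\sum_k\E_{q_h^k}\xi_h^k .
\]

\paragraph{Step 2: Sum the residuals.}
Jensen's inequality, \eqref{eq:C} and Lemma~\ref{l:conf}(b) give
\[
\sum_{t<k}\psi\big(\E_{q_h^t}\xi_h^k\big)\le\sum_{t<k}\E_{q_h^t}\psi(\xi_h^k)
\le C\sum_{t<k}\E_{\mu_h^t}\psi(\xi_h^k)\le8C\beta .
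\]
Completeness gives $|\xi_h^k|\le B$, so the term $t=k$ is at most $B^2\le C\beta$. For
each $h$, apply Lemma~\ref{l:pack} with $M=9C\beta$ and $\alpha=K^{-1/2}$. Since
$2\sqrt M=60B\sqrt{C\iota}$ and $M/\lambda=36CK\eps$, this proves \eqref{eq:main}.
Step 2 with $(\mu,1,d)$ in place of $(q,C,\dw)$ proves \eqref{eq:nominal}. \qed

\subsubsection{Proof of Corollary~\ref{c:tv}}
Values are nonnegative and $P^\star$ is feasible, so $V_h^\pi$ and $\T_hf_{h+1}$ vanish
on $\mathcal S_F$. All residuals therefore vanish there too. Take a minimizer $P$ in
\eqref{eq:bellman}. At each $s'\notin\mathcal S_F$, move the excess mass
$(P(s')-P_h^\star(s'|x))_+$ to a failure state. This increases neither the distance to
$P_h^\star(\cdot|x)$ nor the expectation of $V_{h+1}^\pi$. So we may choose $P^\pi$ with
$P_h^\pi(s'|x)\le P_h^\star(s'|x)$ for all $x$ and all $s'\notin\mathcal S_F$. In
particular, $P^\pi$ never leaves $\mathcal S_F$. Induction on $h$ now gives
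$q_h^\pi\le\mu_h^\pi$ outside $\mathcal S_F$, which is \eqref{eq:C} with $C=1$. Take
$B=H$ in \eqref{eq:main}. \qed

\subsubsection{Proof of Theorem~\ref{t:lower}(a)}

\paragraph{Step 1: Two instances.}
The states are $0,\frac12,1$, with $s_1=\frac12$, and the actions are $0,1$. The reward
is $r_h(s,a)=s$, except that $r_h(\frac12,a)=0$ for $h<H$. In instance
$\theta\in\{0,1\}$, the successor at step $h<H$ is uniform on $\{m_h(s,a),1\}$, where
\[
m_h(s,a)=\begin{cases}
\frac12&\text{if $s=\frac12$ and either $h<H-1$ or $a=\theta$,}\\
0&\text{otherwise.}
\end{cases}
\]
The $\chi^2$ ball of radius $1$ around a uniform two-point law contains every law on
those points. So the robust expectation is the smaller of the two successor values.
Backward induction gives
\begin{equation}\label{eq:chain}
V_h^\star(s)=s\quad(h\le H),\qquad
V_1^\pi(s_1)=\tfrac12\,\pi_{H-1}(\theta\,|\,\tfrac12).
\end{equation}

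\paragraph{Step 2: The assumptions hold.}
Let $\F_h$ consist of the functions $Q_h^\star$ of the two instances. They agree unless
$h=H-1$, so $|\F|=2$. Both $f\in\F$ have $V^f=V^\star$, which gives completeness in each
instance. For $\phi(t)=(t-1)^2$ and $\sigma=1$,
\[
l(v;\eta,\nu)=-\nu+\eta\Big(1+\frac{\nu-v}{2\eta}\Big)_+^2 .
\]
Let $m\in\{0,\frac12\}$ and $(\eta,\nu)=(\frac18,m+\frac14)$. Then $l=-m+\frac14$ at
$v=m$ and $l=-m-\frac14$ at $v=1$. The mean is $-m$, so this dual variable is exact.
Only three functions $m_h$ occur in the two instances. Let $\G$ consist of the three
maps $(\frac18,m_h+\frac14)$. Then $\eps=0$.\footnote{Requiring a dual at step $H$ as
well would give $\eps\le2$, which contradicts \eqref{eq:claim} equally.}
On $\Theta=[\frac18,\frac34]$ we have $-\nu\le l\le\eta+\nu^2/(4\eta)$, so $B=2$ works.

Residuals are nonzero only in state $\frac12$ at step $H-1$. That state has worst-case
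probability $1$ and nominal probability $2^{2-H}=1/(2K)$. Hence $C=2K$.

\paragraph{Step 3: The instances look alike.}
Run the algorithm on both instances with the same internal randomness and the same
transition coins. With probability at least $\frac12$, none of the $K$ episodes is in
state $\frac12$ at step $H-1$. On this event the two runs coincide, and by
\eqref{eq:chain} their regrets add up to $K/2$. So for some $\theta$, the regret is at
least $K/4$ with probability at least $\frac14$. \qed

\subsubsection{Proof of Theorem~\ref{t:lower}(b)}

\paragraph{Step 1: A random instance.}
From $s_1$, action $a\in\{0,1\}$ leads to a state $(a,i)$ with $i$ uniform in
$\{1,\dots,K^2\}$. The next transition leads to one of three states with step-3 rewards
$0$, $\eps/2$ and $\eps$; the first is the failure state. All other rewards are zero, and
all other transitions lead to the failure state. On the three states, consider the laws
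\[
p=(0,1,0),\qquad p'=(\tfrac14,0,\tfrac34),\qquad \bar p=\tfrac12(p+p').
\]
The adversary moves the most valuable half of the mass to the failure state. The robust
values of these laws are therefore $\eps/4$, $\eps/4$ and $3\eps/16$.

Fix $\theta\in\{0,1\}$. Assign each state $(\theta,i)$ the law $p$ or $p'$ by an
independent fair coin, and each state $(1-\theta,i)$ the law $\bar p$, for both actions.
Then $Q^\star$ depends on $\theta$ but not on the coins. At $s_1$, action $\theta$ has
value $\eps/8$ and the other action has value $3\eps/32$.

\paragraph{Step 2: The assumptions hold.}
Let $\F_h$ consist of $Q_h^\star$ for the two values of $\theta$, so $|\F|=4$.
Completeness holds because $\F_3$ is a singleton and $\T_1$ is the same in all
instances. Let $\G$ contain only $\nu\equiv0$. Then $l=0$, every dual error is at most
$\eps$, and $B=1$ works. Corollary~\ref{c:tv} gives $C=1$.

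\paragraph{Step 3: The instances look alike.}
Draw the $K$ indices $i$ in advance. They are distinct with probability at least
$\frac12$. Given this, each visited state with a coin has a fresh one, so every
transition from step 2 has conditional law $\bar p$. The history then has the same law
for both $\theta$. For any history, the regrets computed for the two values of $\theta$
add up to $K\eps/32$. Hence, for some $\theta$ and some outcome of the coins, the regret
is at least $K\eps/64$ with probability at least $\frac14$. \qed

\subsection{Key Lemmas}

\begin{lem}[Confidence sets]\label{l:conf}
Under Assumptions~\ref{a:comp}--\ref{a:bdd}, with probability at least $1-\delta$, for
all $0\le k\le K$:
\begin{enumerate}
\item[(a)] $Q^\star\in\F^k$;
\item[(b)] $\sum_{t\le k}\E_{\mu_h^{\pi^t}}\psi(\xi_h^f)\le8\beta$ for all $f\in\F^k$ and
all $h$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $k=0$ is trivial. Fix $k\ge1$, $h$, $f$ and $w\in\mathcal W_h(f)$. Write
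$\xi=\xi_h^f$, $e_g=e_h^{f,g}$ and $\tot{u}=\sum_{t\le k}\E_{\mu_h^{\pi^t}}u$. Let $\E_t$
denote expectation given the episodes before $t$.

\emph{Step 1: Concentration.} For $g\in\G$, put
\[
Z_t^\pm(g)=\pm2w(x_h^t)\big(f_h(x_h^t)-Y_h^t(f,g)\big)-w(x_h^t)^2 .
\]
Then $|Z_t^\pm|\le5Bw(x_h^t)\le5B^2$, and
$\sum_{t\le k}\E_tZ_t^\pm=\tot{\pm2w(\xi+e_g)-w^2}$ by \eqref{eq:gap}. Let $Z_t$ be either
of the two sequences, and let $|\gamma|=1/(50B^2)$. Since $\exp(z)\le1+z+z^2$ for
$|z|\le1$, we have $\E_t\exp(\gamma Z_t)\le\exp(\gamma\E_tZ_t+\gamma^2\E_tZ_t^2)$. Hence
\[
\E\exp\Big(\sum_{t\le k}\big[\gamma(Z_t-\E_tZ_t)-\gamma^2\E_tZ_t^2\big]\Big)\le1 .
\]
Apply Markov's inequality, with a union bound over $k,h,f,w,g$, the sign in $Z^\pm$ and
the sign of $\gamma$. There are at most $8KH|\F|^2|\G|$ choices. With probability at
least $1-\delta$, all of them satisfy
\begin{equation}\label{eq:conc}
\Big|\sum_{t\le k}Z_t^\pm(g)-\tot{\pm2w(\xi+e_g)-w^2}\Big|
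\le25B^2|\gamma|\tot{w^2}+\frac{\iota}{|\gamma|}=\frac{\tot{w^2}+\beta}{2}.
\end{equation}

\emph{Step 2: Optimize over the dual class.} By definition,
$L_h^k(f,w)=\max\{\min_g\sum_tZ_t^+(g),\ \max_g\sum_tZ_t^-(g)\}$. The bound in
\eqref{eq:conc} does not depend on $g$. So $L_h^k(f,w)$ is within
$(\tot{w^2}+\beta)/2$ of
\[
2\,\big|\tot{w\xi}+\min_g\tot{we_g}\big|-\tot{w^2}.
\]
The averages $\bar\mu_j=\frac1k\sum_{t\le k}\mu_j^{\pi^t}$ are the nominal occupancies of
the Markov policy $\bar\pi_j(a|s)\propto\bar\mu_j(s,a)$. This standard fact follows by
induction on $j$, since the law of the next state is linear in the current occupancy.
Assumption~\ref{a:dual} for $\bar\pi$ gives $\min_g\tot{e_g}\le k\eps$. As $e_g\ge0$ and
$0\le w\le\lambda$, we get $0\le\min_g\tot{we_g}\le\beta/4$; the minimum is zero if
$\eps=0$. Therefore
\begin{equation}\label{eq:key}
\Big|L_h^k(f,w)-\big(2|\tot{w\xi}|-\tot{w^2}\big)\Big|\le\tfrac12\tot{w^2}+\beta .
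\end{equation}

\emph{Step 3: Both conclusions.} If $f=Q^\star$, then $\xi=0$, and \eqref{eq:key} gives
$L_h^k(f,w)\le\beta$. This is (a).

Now let $f\in\F^k$. By completeness, $w=\min\{\xi_\pm,\lambda\}$ lies in
$\mathcal W_h(f)$ for either sign. The product $w\xi$ does not change sign, and
$2w|\xi|-w^2=\psi(\xi_\pm)\ge w^2$ pointwise. So \eqref{eq:key} gives
$\beta\ge L_h^k(f,w)\ge\frac12\tot{\psi(\xi_\pm)}-\beta$, that is,
$\tot{\psi(\xi_\pm)}\le4\beta$. Adding the two signs proves (b).
\end{proof}

\begin{lem}[First-fit packing]\label{l:pack}
Let $n=\dim(\Xi,\Pi,\alpha)$. Suppose $\xi_k\in\Xi$ and $\rho_k\in\Pi$ satisfy
$\sum_{t\le k}\psi(\E_{\rho_t}\xi_k)\le M$ for every $k\le K$. Then
\[
\sum_{k\le K}|\E_{\rho_k}\xi_k|\le K\alpha+2\sqrt{nMK}+\frac{nM}{\lambda}(1+\log K).
\]
\end{lem}

\begin{proof}
Let $a_k=|\E_{\rho_k}\xi_k|-\alpha$. Start with empty bins $I_1,I_2,\ldots$, and take the
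indices with $a_k>0$ in increasing order. Put $k$ in the first bin $I_j$ whose current
contents satisfy $\sum_{t\in I_j}(\E_{\rho_t}\xi_k)^2<a_k^2$. Each bin is a sequence as
in Definition~\ref{d:de}, so it holds at most $n$ indices.

Suppose $k$ lands in $I_j$. By \eqref{eq:sub}, each of the $j-1$ bins that refused $k$
contributes at least $\psi(a_k)$ to $\sum_{t\le k}\psi(\E_{\rho_t}\xi_k)$. So does the
term $t=k$. Hence $\psi(a_k)\le M/j$.

List the packed indices bin by bin. If $k$ is the $i$-th on the list, then $j\ge i/n$.
Thus $\min\{a_k^2,\lambda a_k\}\le nM/i$, and $a_k\le\sqrt{nM/i}+nM/(\lambda i)$. Sum over
$i\le K$.
\end{proof}

\end{document}
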